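\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\pf}{\noindent{\bf Proof.}~}
\newcommand{\pfof}[1]{\noindent{\bf Proof of #1.}~}
\newcommand{\epf}{\hfill$\square$\medskip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\rank}{rank}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\me}{\mathrm{e}}

\begin{document}

\title{Neuron lifetimes: exact gradient bounds for orthogonal additive networks of arbitrary widths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random orthogonal additive filters were introduced by Ceni to keep the input-output Jacobian of a deep neural network away from zero and infinity for all weights of bounded norm. His lower bound for the feedforward model concerns only the largest singular value, and it requires that the layer widths never increase, an assumption he conjectured to be unnecessary. In this paper the problem is solved for arbitrary widths and arbitrary semi-orthogonal filters. After a finite-depth correction of the constant, the number of singular values that obey the lower bound for all weights and inputs is determined exactly. It is the positive part of the input width, minus the number of neurons removed along the network, plus the number of eigenvalues at most $1$ of an explicit lifetime operator. The optimal filters for any sequence of widths are then found by a bipartite matching of added neurons with removed ones. Raising the lifetime threshold of this matching from $1$ to about $\pi/2$ gives a number above which no filters can guarantee even the rank of the Jacobian, and $\pi/2$ is best possible. The conjecture turns out to be true for increasing widths and false in general. On some sequences of widths, independent random filters make the gradient vanish exponentially for all weights at once, while matched filters keep every singular value in a depth-independent interval.
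\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{eep} neural networks (NNs) are trained by sending an error signal backwards through their layers. On its way the signal is multiplied by one Jacobian matrix per layer, so that it may shrink or grow exponentially with the depth. This is the vanishing/exploding (V/E) gradient problem \cite{hochreiter,bengio}. A good initialisation can avoid it at the beginning of training. A guarantee that lasts throughout training should instead hold uniformly over the weights that training may produce.

Ceni \cite{ceni} obtained a guarantee of this kind for the \emph{random orthogonal additive feedforward NN} (roaFNN). Each of its layers is a convex combination of a trainable nonlinear map and a fixed semi-orthogonal matrix, called a filter. The main theorem of \cite{ceni} bounds the norm of the input-output Jacobian (IOJ) from above and, if the widths are nonincreasing, from below. Increasing widths are left open there, and \cite[Remark II.3]{ceni} conjectures that the restriction can be dropped.

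\subsection{Related works}

Dynamical isometry, i.e. the concentration of the singular values of the IOJ near $1$, was studied for orthogonally initialised networks in \cite{saxe,pennington} and for residual networks in \cite{tarnowski,gadhikar}. These results describe the network at initialisation.

For residual networks \cite{he} of constant width, two-sided bounds that are uniform in the weights are well known. They rest on the fact that the singular values of $I+E$ lie between $1-\|E\|$ and $1+\|E\|$, see \cite{hardt,zaeem,behrmann}. Square orthogonal shortcuts reduce to this case by a change of basis \cite{wang}. More recently, a depth-independent upper bound was given in \cite{jpmhc} for shortcuts taken from a compact monoid of square matrices, together with a collapse result for bistochastic shortcuts. Residual connections were studied through Lyapunov exponents of invertible square matrices in \cite{borkar}.

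It is also known that added dimensions change what a network can do \cite{dupont}. Kuehn and Kuntz \cite{kuehn} divide multilayer perceptrons into non-augmented, augmented and bottleneck ones, and relate this division to the existence of critical points of the input-output map. Conditions excluding critical points in narrow residual networks are given in \cite{tunnel}. To the best of the author's knowledge, no exact weight-uniform criterion was available for widths that both rise and fall, and the best choice of shortcuts for such widths was not known.

Several classical ideas are used below. The layers are embedded in one Euclidean space, as in the dilation theory of contractions \cite{nagy}. The lifetime operator is analogous to the lifetime matrix of scattering theory \cite{smith}. The lower bound comes from summing a quadratic inequality along a trajectory, as is customary in robust control \cite{megretski}. The optimisation over filters uses the deficiency form of Hall's theorem \cite{ore} and rotations through principal angles \cite{davis}.

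\subsection{Original contributions}

The following results are proved, without any assumption on the widths.
\begin{itemize}
\item For every choice of filters, the exact number of singular values of the IOJ that obey the lower bound uniformly in the weights is found (Theorem \ref{thm:main}). The constants are attained at every depth. The remaining singular values are estimated in Theorem \ref{thm:angle}.
\item Independent uniformly random filters almost surely minimise this number. For bounded widths, they make the IOJ exponentially small in the number of removed neurons (Theorem \ref{thm:random}).
\item Filters that maximise this number are constructed, and a companion obstruction to the rank of the IOJ is proved for all filters (Theorem \ref{thm:design}).
\item The sequences of widths for which some filters solve the V/E problem in the infinite depth limit are characterised (Corollary \ref{cor:limit}).
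\end{itemize}
All the proofs are in the appendices.

\section{Dynamical isometry in roaFNNs of arbitrary widths}

\subsection{Background}

Consider layers $x_l\in\bR^{N_l}$, $l=1,\ldots,L$, with $N_l\geq1$, and put $n=L-1\geq1$. The roaFNN is defined by
\begin{equation}\label{eq:model}
x_{l+1}=\alpha\,\phi(W_lx_l+b_l)+(1-\alpha)O_lx_l
\end{equation}
for $l=1,\ldots,n$, where $0<\alpha<1$. The passage from layer $l$ to layer $l+1$ is called \emph{step} $l$. The filter $O_l\in\bR^{N_{l+1}\times N_l}$ is semi-orthogonal: it has orthonormal rows if $N_{l+1}\leq N_l$, and orthonormal columns otherwise. As in \cite{ceni}, the IOJ is
\[
J=\frac{\partial x_L}{\partial x_1}=\prod_{l=n}^{1}\bigl[\alpha\diag(d_l)W_l+(1-\alpha)O_l\bigr],
\]
with $d_l=\phi'(W_lx_l+b_l)$, wherever these derivatives exist. The additional step $l=0$ of \cite{ceni} does not appear in this product, so $x_1$ is regarded as the input.

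The derivative $\phi'$ takes values in $[0,r]$. It is assumed that $\phi'(y^*)=r>0$ at some point $y^*$, as is the case for ReLU, $\tanh$ and the sigmoid. This is needed only for the optimality statements.

Fix numbers $\sigma_l>0$, and call the parameters \emph{admissible} if $\|W_l\|\leq\sigma_l$ for all $l$, where $\|\cdot\|$ is the spectral norm. The biases are free. Throughout the paper,
\begin{equation}\label{eq:eps}
\eps_l:=\frac{\alpha r\sigma_l}{1-\alpha}<1 .
\end{equation}
The \emph{standard scaling} is $\alpha=\rho/n$ and $\sigma_l=\sigma$. In that case \eqref{eq:eps} is precisely the hypothesis $\rho<n/(1+r\sigma)$ of \cite{ceni}, and $\sum_l\eps_l\to\rho r\sigma$ as $n\to\infty$.

Let $\cJ$ be the set of the IOJs obtained from all admissible parameters and all inputs. Then
\begin{equation}\label{eq:set}
\cJ=\Bigl\{(1-\alpha)^n\prod_{l=n}^{1}(O_l+E_l)\;:\;\|E_l\|\leq\eps_l\Bigr\}.
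\end{equation}
One inclusion is immediate. For the other, fix any input, take $W_l=(1-\alpha)E_l/(\alpha r)$, and choose $b_1,b_2,\ldots$ in turn so that every preactivation equals $y^*$. Note that \eqref{eq:eps} is necessary for any lower bound, since otherwise $E_l=-O_l$ would be allowed.

Singular values are denoted by $s_1\geq s_2\geq\ldots$, with $s_k=0$ when $k$ exceeds the rank, and $t_+=\max(t,0)$. Put
\[
\lambda_\pm:=\prod_{l=1}^n(1-\alpha\pm\alpha r\sigma_l)=(1-\alpha)^n\prod_{l=1}^n(1\pm\eps_l).
\]

\subsection{The known bounds}

In the standard scaling, \cite[Theorem II.1]{ceni} states that $s_1(J)\leq\me^{\rho(r\sigma-1)}$ and that, for nonincreasing widths, $s_1(J)\geq\me^{-\rho(1+r\sigma)}$. The argument given there establishes
\begin{equation}\label{eq:old}
\lambda_-\leq s_1(J)\leq\lambda_+ ,
\end{equation}
and indeed $\lambda_+\leq\me^{\rho(r\sigma-1)}$. However, the last step of the lower bound applies the inequality $(1+A/x)^{x+1}>\me^A$ with $A<0$, where it fails. For example, take $n=1$, widths $1$, $\phi=\tanh$, $O_1=1$, $W_1=-1$, $b_1=x_1=0$ and $\rho=1/4$. Then $J=1/2<\me^{-1/2}$.

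The correct constant is $\lambda_-$, and it supports the same qualitative conclusion. It converges to $\me^{-\rho(1+r\sigma)}$ as $n\to\infty$. Moreover, since $1-x\geq4^{-x}$ on $[0,1/2]$, one has $\lambda_-\geq4^{-\rho(1+r\sigma)}$ for all $n\geq2\rho(1+r\sigma)$. The problem is therefore to decide, for general widths and filters, for which $k$ the bound $s_k(J)\geq\lambda_-$ holds on the whole of $\cJ$.

\subsection{The exact criterion}

Step $l$ \emph{adds} $\delta_l^+=(N_{l+1}-N_l)_+$ neurons and \emph{removes} $\delta_l^-=(N_l-N_{l+1})_+$ neurons. Define $R:=\sum_l\delta_l^-$ and
\begin{equation}\label{eq:q}
q:=N_1-R=\frac12\Bigl(N_1+N_L-\sum_{l=1}^n|N_{l+1}-N_l|\Bigr).
\end{equation}

The first idea is to place all the layers in a single space. Let
\[
H=\bR^{N_1}\oplus B_1\oplus\cdots\oplus B_n,\qquad B_l=\bR^{\delta_l^+},
\]
where $\oplus$ always denotes an orthogonal sum. Let $U_1$ be the inclusion of $\bR^{N_1}$ in $H$, and set
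\begin{equation}\label{eq:U}
U_{l+1}=U_lO_l^T+V_l .
\end{equation}
Here $V_l:\bR^{N_{l+1}}\to H$ vanishes on $\Ima O_l$ and maps $(\Ima O_l)^\perp$ isometrically onto $B_l$. By Lemma \ref{lem:frame}, $U_l$ identifies layer $l$ isometrically with the subspace $H_l=\Ima U_l$, and the filter $O_l$ becomes the orthogonal projection of $H_l$ into $H_{l+1}$. A different choice of the $V_l$ amounts to an orthogonal transformation of $H$.

\begin{defn}\label{def:life}
Let $Q_l$ be the orthogonal projection onto $H_l+H_{l+1}$, and put
\[
T:=\sum_{l=1}^n\eps_lQ_l,\qquad G:=(H_1+H_L)^\perp .
\]
The \emph{lifetime operator} is $T_G=\Pi_GT|_G$, where $\Pi_G$ is the orthogonal projection onto $G$. Its eigenvalues, counted with multiplicity, are the \emph{lifetimes} of the network.
\end{defn}

\begin{remark}\label{rem:perm}
The name comes from \emph{semi-permutation} filters, i.e. those with entries in $\{0,1\}$. Each of them copies some neurons to the next layer, and either deletes the others or creates new ones. The $H_l$ are then coordinate subspaces and $T$ is diagonal. The space $G$ is spanned by the neurons that are both created and deleted inside the network. A neuron created at step $a$ and deleted at step $b$ has lifetime $\eps_a+\cdots+\eps_b$.
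\end{remark}

The main result is the following; it is proved in Appendix \ref{app:main}.

\begin{thm}\label{thm:main}
Consider a roaFNN with arbitrary widths and arbitrary semi-orthogonal filters, satisfying \eqref{eq:eps}. Let $g$ be the number of its lifetimes that are at most $1$, and let
\begin{equation}\label{eq:kappa}
\kappa:=(N_1-R+g)_+ .
\end{equation}
Then, for every $k\geq1$,
\begin{equation}\label{eq:iff}
s_k(J)\geq\lambda_-\ \text{ for all }J\in\cJ\quad\Longleftrightarrow\quad k\leq\kappa .
\end{equation}
Moreover, $s_1(J)\leq\lambda_+$ for all $J\in\cJ$. Thus the $\kappa$ largest singular values always lie in $[\lambda_-,\lambda_+]$. Each endpoint is attained by all of them simultaneously for some $J\in\cJ$.
\end{thm}

\begin{remark}
If the widths are nonincreasing, or nondecreasing, or first nonincreasing and then nondecreasing, then $q=\min_lN_l$. Hence, for all filters, $J$ has rank $\min_lN_l$ and \emph{all} its nonzero singular values lie in $[\lambda_-,\lambda_+]$. This contains \eqref{eq:old} and settles the case of increasing widths. The bound for $k\leq q$ could also be obtained by a Sylvester-type dimension count. The substance of the theorem lies in the term $g$ and in the converse: every removed neuron costs one singular value, every short lifetime gives one back, and nothing else matters.
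\end{remark}

\begin{remark}
The guarantee passes to the intermediate Jacobians used by backpropagation. For $a<b$, the matrix $\partial x_b/\partial x_a$ always has $\kappa$ singular values not smaller than $\prod_{l=a}^{b-1}(1-\alpha-\alpha r\sigma_l)$. To see this, take $E_l=-\eps_lO_l$ at the other steps, and use $s_k(ABC)\leq\|A\|s_k(B)\|C\|$.
\end{remark}

\begin{remark}
The IOJ of the recurrent model roaRNN of \cite{ceni} belongs to the set \eqref{eq:set} with constant width. Its singular values therefore lie in $[\lambda_-,\lambda_+]$, which is the corrected form of \cite[Theorem III.1]{ceni}.
\end{remark}

Beyond the index $\kappa$, a weaker lower bound may survive. The following one is proved in Appendix \ref{app:angle}.

\begin{thm}\label{thm:angle}
Let $\beta_k=\arccos s_k(O_n\cdots O_1)$ and $\Theta=\sum_l\arcsin\eps_l$. If $\beta_k+\Theta<\pi/2$, then every $J\in\cJ$ satisfies
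\[
s_k(J)\geq\lambda_-\cos(\beta_k+\Theta).
\]
\end{thm}

\section{Choosing the filters}

The filters are not trained, so they can be chosen to make $\kappa$ large. In this section the widths and the numbers $\eps_l$ are fixed, and the two extreme values of $\kappa$ are computed.

\subsection{Independent random filters}

A random filter is called \emph{uniform} if its law is invariant under left and right multiplication by orthogonal matrices. The next theorem is proved in Appendix \ref{app:random}.

\begin{thm}\label{thm:random}
The minimum of $\kappa$ over all filters is $q_+$, and independent uniform filters attain it almost surely. For such filters, with $N=\max_lN_l$,
\begin{equation}\label{eq:decay}
\bE\sup_{J\in\cJ}\|J\|\leq\sqrt{N_1}\,\exp\Bigl(\sqrt N\sum_{l=1}^n\eps_l-\frac{R}{2N}\Bigr).
\end{equation}
\end{thm}

\begin{remark}
By \eqref{eq:q}, the lower bound in \eqref{eq:old} holds for all filters and all admissible parameters if and only if
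\[
\sum_{l=1}^n|N_{l+1}-N_l|<N_1+N_L .
\]
This is the exact replacement for the hypothesis of nonincreasing widths. Furthermore, \eqref{eq:decay} shows that the conjecture of \cite{ceni} cannot be rescued by a smaller constant. In the standard scaling with bounded widths, the right-hand side tends to zero whenever $R\to\infty$. Since the supremum is inside the expectation, no training within the admissible set can prevent this decay.
\end{remark}

\subsection{Matched filters}

Remark \ref{rem:perm} suggests deleting, whenever possible, a neuron that was created recently. Regard step $l$ as supplying $\delta_l^+$ individual additions and $\delta_l^-$ individual removals.

\begin{defn}
A \emph{matching} is a set of disjoint pairs, each made of an addition at some step $a$ and a removal at some step $b>a$. It is a \emph{$t$-matching} if $\eps_a+\cdots+\eps_b\leq t$ for each pair. The largest size of a $t$-matching is denoted by $\nu(t)$, and
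\[
\kappa^*(t):=\bigl(q+\nu(t)\bigr)_+ .
\]
\end{defn}

Thus $\kappa^*(t)$ is computed from the widths and the $\eps_l$ by an ordinary bipartite matching.

\medskip
\textbf{How to build filters from a matching.} Let $\mathcal M$ be a matching with $q+|\mathcal M|\geq1$. Let each matched removal delete the neuron created by its partner, and let each unmatched removal delete one of the surviving neurons of layer $1$. This is possible because there are only $R-|\mathcal M|<N_1$ unmatched removals. The resulting semi-permutation filters are called \emph{matched filters}. Their lifetimes are exactly the sums $\eps_a+\cdots+\eps_b$ associated with the pairs of $\mathcal M$. Random semi-permutation filters were suggested in \cite{ceni} to save memory. The next theorem, proved in Appendix \ref{app:design}, shows that matched ones are optimal among all semi-orthogonal filters.

\begin{thm}\label{thm:design}
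Let the widths be arbitrary, and put $\eps_{\max}=\max_l\eps_l$.
\begin{itemize}
\item[(i)] The maximum of $\kappa$ over all filters is $\kappa^*(1)$. When it is positive, it is attained by the matched filters of a largest $1$-matching.
\item[(ii)] For every choice of filters there is $J\in\cJ$ with
\[
\rank J\leq\kappa^*\bigl(\pi/2+2\eps_{\max}\bigr).
\]
\end{itemize}
\end{thm}

\begin{remark}
The constant $\pi/2$ cannot be replaced by any $c\in(0,\pi/2)$. Take the widths $1,2,\ldots,2,1$, semi-permutation filters that keep the input neuron, and $\eps_l=c'/n$ with $c<c'<\pi/2$. For large $n$ one has $\kappa^*(c+2\eps_{\max})=0$, whereas Theorem \ref{thm:angle}, with $\beta_1=0$, gives $0\notin\cJ$.
\end{remark}

\begin{remark}
Replacing each $O_l$ by $P_{l+1}O_lP_l^T$, with orthogonal matrices $P_l$, does not change the lifetimes. If the $P_l$ are independent and Haar distributed, each new filter is uniform. Hence optimal filters can be individually random. What causes the failure in Theorem \ref{thm:random} is their independence.
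\end{remark}

Part (ii) excludes every positive lower bound, and not only the constant $\lambda_-$. This leads to a complete answer in the infinite depth limit. For $1\leq k\leq\min_lN_l$, let the \emph{delay} $m_k$ be the least integer $m\geq0$ for which some matching of size at least $k-q$ has $b-a\leq m$ in all its pairs. The delay is finite: always deleting the most recently created neuron removes only $N_1-\min_lN_l$ neurons of layer $1$, and so defines a matching of size $\min_lN_l-q$.

\begin{cor}\label{cor:limit}
For each depth, let a sequence of widths with $\min_lN_l\geq k\geq1$ be given, and use the standard scaling. There exist filters, independent of $\rho$ and $\sigma$, such that
\[
\liminf_{n\to\infty}\ \inf_{J\in\cJ}s_k(J)>0\quad\text{for all }\rho,\sigma>0
\]
if and only if $m_k/n\to0$. In that case, matched filters give $\inf_{J\in\cJ}s_k(J)\to\me^{-\rho(1+r\sigma)}$.
\end{cor}

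\subsection{Comparison: random vs semi-identity vs matched filters}

Fix $M\geq1$, take an even $n\geq4$, and consider the widths
\[
M,\ 2M,\ 3M,\ 2M,\ 3M,\ \ldots,\ 3M,\ 2M,\ M
\]
in the standard scaling. Here $R=Mn/2$, $\eps_l=\eps$, and $n\eps\to\rho r\sigma$.

\textbf{Independent uniform filters.} By \eqref{eq:decay}, $\bE\sup_{J\in\cJ}\|J\|=O(\me^{-n/12})$ for fixed $M,\rho,r,\sigma$. The gradient vanishes exponentially for all admissible weights.

\textbf{Semi-identity filters.} These pad with zeros and truncate, so they delete the most recently created neurons. There are $R-M$ lifetimes equal to $2\eps$ and $M$ lifetimes equal to $n\eps$. Hence $\kappa=M$ if $n\eps\leq1$, and $\kappa=0$ otherwise. If $(n-2)\eps\geq\pi/2$, then even $0\in\cJ$. Indeed, Lemma \ref{lem:steer} steers the whole signal into $B_1$ during the steps $2,\ldots,n-1$, and the last step deletes $B_1$.

\textbf{Matched filters.} Keep the $M$ input neurons, and always delete the oldest of the others. All the $R$ lifetimes are at most $4\eps$. As soon as $n\geq\rho(1+4r\sigma)$, therefore, $\kappa=M$ and every singular value of the $M\times M$ matrix $J$ lies in $[\lambda_-,\lambda_+]$.

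\section{Conclusion}

The lower bound on the IOJ of a roaFNN has been extended from one singular value and nonincreasing widths to an exact count of singular values for all widths and all filters. The count is governed by how long the added directions stay in the network before they are discarded, and it is maximised by filters that need only copy and delete neurons.

Some questions remain. The value of $\inf_{J\in\cJ}s_k(J)$ is determined here only for $k\leq\kappa$. For an individual sequence of widths, the point at which rank loss becomes unavoidable is located only between the thresholds $1$ and $\pi/2+2\eps_{\max}$. Finally, the results are worst-case statements about Jacobians. No experiments were run, and the effect of matched filters on accuracy is still to be tested.

\appendices

\section{A common space for all the layers}\label{app:frame}

Let $\Pi_l$ be the orthogonal projection of $H$ onto $H_l$. Put $Z_l=U_l(\ker O_l)$ and $C=H_1\cap H_L$.

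\begin{lem}\label{lem:frame}
The maps $U_l$ are isometries, $U_{l+1}^TU_l=O_l$, and $\dim Z_l=\delta_l^-$. Furthermore,
\begin{gather}
H_l+H_{l+1}=H_l\oplus B_l=H_{l+1}\oplus Z_l,\label{eq:step}\\
H=\Bigl(\bigoplus_{b<l}Z_b\Bigr)\oplus H_l\oplus\Bigl(\bigoplus_{a\geq l}B_a\Bigr),\label{eq:split}\\
\Pi_m\Pi_{m-1}\cdots\Pi_{l+1}v=\Pi_mv\quad(v\in H_l,\ m>l).\label{eq:chain}
\end{gather}
The space $C$ is contained in every $H_l$, and $\dim C=q+\dim G$.
\end{lem}
\pf
Suppose that $U_l$ is an isometry and that \eqref{eq:split} holds for $l$; this is true for $l=1$. Then $H_l\perp B_l$, so \eqref{eq:U} gives
\[
U_{l+1}^TU_{l+1}=O_lO_l^T+V_l^TV_l=I,\qquad U_{l+1}^TU_l=O_l .
\]
With $F_l=U_l(\Ima O_l^T)$, one has $H_l=F_l\oplus Z_l$ and $H_{l+1}=F_l\oplus B_l$. This yields \eqref{eq:step}, and hence \eqref{eq:split} for $l+1$. Also, $\dim Z_l=\dim\ker O_l=\delta_l^-$.

By \eqref{eq:step}, applying $\Pi_{b+1}$ to a vector of $H_b$ subtracts from it a vector of $Z_b$. For $b<m$ the latter is orthogonal to $H_m$, which proves \eqref{eq:chain}.

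A vector of $C$ is orthogonal to all the $B_a$ and all the $Z_b$, so it belongs to every $H_l$ by \eqref{eq:split}. Finally, $\dim H=N_L+R$, whence
\[
\dim G=N_L+R-(N_1+N_L-\dim C)=\dim C-q .
\]
\epf

From now on $\bR^{N_l}$ is identified with $H_l$. Thus $O_l=\Pi_{l+1}|_{H_l}$, and $E_l$ is any map from $H_l$ to $H_{l+1}$ of norm at most $\eps_l$. Note that $H_L^\perp=\bigoplus_bZ_b$ has dimension $R$ and contains $G$. Write $G=G_\leq\oplus G_>$ for the spectral subspaces of $T_G$ corresponding to the eigenvalues at most $1$ and greater than $1$, so that $g=\dim G_\leq$.

\section{The exact number of bounded singular values}\label{app:main}

Given $E_1,\ldots,E_n$ and $v_1\in H_1$, define
\begin{equation}\label{eq:traj}
v_{l+1}=\frac{(\Pi_{l+1}+E_l)v_l}{1-\eps_l}.
\end{equation}
The corresponding element of \eqref{eq:set} satisfies $Jv_1=\lambda_-v_L$.

\begin{lem}\label{lem:lower}
For every choice of the $E_l$ there is a subspace of $H_1$, of dimension at least $\kappa$, on which $\|v_L\|\geq\|v_1\|$.
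\end{lem}
\pf
Put $p_l=\Pi_{l+1}v_l$, and
\[
z_l=v_l-p_l\in Z_l,\qquad w_l=v_{l+1}-p_l\in H_{l+1}.
\]
Then $E_lv_l=(1-\eps_l)w_l-\eps_lp_l$. Expanding the inequality $\|E_lv_l\|^2\leq\eps_l^2(\|p_l\|^2+\|z_l\|^2)$ gives
\[
2\langle w_l,p_l\rangle\geq\frac{1-\eps_l}{\eps_l}\|w_l\|^2-\frac{\eps_l}{1-\eps_l}\|z_l\|^2 .
\]
Consequently,
\begin{align*}
\|v_{l+1}\|^2-\|v_l\|^2&=\|w_l\|^2+2\langle w_l,p_l\rangle-\|z_l\|^2\\
&\geq\frac{\|w_l\|^2}{\eps_l}-\frac{\|z_l\|^2}{1-\eps_l}.
\end{align*}
Summing over $l$, one obtains $\|v_L\|^2-\|v_1\|^2\geq\mathcal A-\mathcal B$, where
\[
\mathcal A=\sum_l\frac{\|w_l\|^2}{\eps_l},\qquad\mathcal B=\sum_l\frac{\|z_l\|^2}{1-\eps_l}.
\]

The vector $\zeta=\sum_lz_l/(1-\eps_l)$ lies in $H_L^\perp$ and depends linearly on $v_1$. Since $G_\leq$ has codimension $R-g$ in $H_L^\perp$, the inputs $v_1$ for which $\zeta\in G_\leq$ form a subspace of dimension at least $(N_1-R+g)_+=\kappa$. It suffices to show that $\mathcal B\leq\mathcal A$ for these inputs.

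From $v_{l+1}-v_l=w_l-z_l$ it follows that $\sum_lz_l=v_1-v_L+\sum_lw_l$. The $z_l$ are mutually orthogonal, and $\zeta\in G$ is orthogonal to both $v_1$ and $v_L$. Hence
\begin{equation}\label{eq:B1}
\mathcal B=\Bigl\langle\zeta,\sum_lz_l\Bigr\rangle=\sum_l\langle\Pi_{l+1}\zeta,w_l\rangle .
\end{equation}
By \eqref{eq:step}, $\|Q_l\zeta\|^2=\|\Pi_{l+1}\zeta\|^2+\|z_l\|^2/(1-\eps_l)^2$. As $\zeta\in G_\leq$, one also has $\langle\zeta,T\zeta\rangle\leq\|\zeta\|^2$. Therefore
\begin{equation}\label{eq:B2}
\sum_l\eps_l\|\Pi_{l+1}\zeta\|^2\leq\|\zeta\|^2-\sum_l\frac{\eps_l\|z_l\|^2}{(1-\eps_l)^2}=\mathcal B .
\end{equation}
The Cauchy--Schwarz inequality applied to \eqref{eq:B1}, together with \eqref{eq:B2}, gives $\mathcal B\leq\sqrt{\mathcal B\mathcal A}$, that is $\mathcal B\leq\mathcal A$.
\epf

\begin{lem}\label{lem:converse}
There are a choice of the $E_l$ and a subspace $S\subset H_1$ of codimension $\kappa$ such that $\|v_L\|<\|v_1\|$ for all nonzero $v_1\in S$.
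\end{lem}
\pf
Let $h=\min(\dim C,\dim G_>)$. By Lemma \ref{lem:frame}, $q+g=\dim C-\dim G_>$, so $\kappa=\dim C-h$. Choose a subspace $C'\subset C$ of dimension $h$, and put
\[
S=C'\oplus(H_1\cap C^\perp).
\]
This subspace has codimension $\kappa$ in $H_1$. If $S=\{0\}$ there is nothing to prove.

\textbf{The perturbation.} Let $X:H\to H$ map $C'$ isometrically into $G_>$ and vanish on the orthogonal complement of $C'$. The operator $K_l=Q_lX-X^TQ_l$ is skew-symmetric, and its range lies in $H_l+H_{l+1}$ because $C'\subset H_l$. For $\eta>0$, the operator $\Omega_l=\exp(-\eta(1-\eps_l)K_l)$ is thus orthogonal and leaves $H_l+H_{l+1}$ invariant. Take
\[
E_l=-\eps_l\,\Pi_{l+1}\Omega_l|_{H_l},
\]
which has norm at most $\eps_l$. Then \eqref{eq:traj} reads $v_{l+1}=\Pi_{l+1}A_lv_l$, with $A_l=(I-\eps_l\Omega_l)/(1-\eps_l)$. As $\eta\to0$, with everything else fixed,
\begin{align}
A_l&=I+\eta\eps_lK_l+O(\eta^2),\label{eq:A1}\\
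A_l^TA_l&=I+\frac{\eps_l}{(1-\eps_l)^2}\bigl(2I-\Omega_l-\Omega_l^T\bigr)\notag\\
&=I+\eta^2\eps_lK_l^TK_l+O(\eta^4).\label{eq:A2}
\end{align}
By \eqref{eq:step}, $A_lv_l=v_{l+1}+z_l'$ for some $z_l'\in Z_l$.

\textbf{The expansion.} Up to a scalar factor, every nonzero vector of $S$ can be written as $v_1=u+\eta y$, with $u\in C'$, $y\in H_1\cap C^\perp$ and $\|u\|^2+\|y\|^2=1$. All the error terms below are uniform over this sphere.

Put $\xi=Xu$. Since $Q_lu=u$ and $u\perp G$, one has $K_lu=Q_l\xi$. Since $\Pi_lu=u$ for all $l$, induction gives $v_l=u+O(\eta)$. Hence \eqref{eq:A1} and \eqref{eq:A2} yield
\begin{align}
v_{l+1}+z_l'&=v_l+\eta\eps_lQ_l\xi+O(\eta^2),\label{eq:first}\\
\|v_{l+1}\|^2+\|z_l'\|^2&=\|v_l\|^2+\eta^2\eps_l\|Q_l\xi\|^2+O(\eta^3).\label{eq:second}
\end{align}
Summing \eqref{eq:first} over $l$ and projecting onto $H_L^\perp$ gives
\[
\sum_lz_l'=\eta\,(I-\Pi_L)(y+T\xi)+O(\eta^2).
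\]
The $z_l'$ are mutually orthogonal, so summing \eqref{eq:second} gives
\begin{equation}\label{eq:exp}
\|v_L\|^2-\|v_1\|^2=\eta^2\,\Phi(u,y)+O(\eta^3),
\end{equation}
where
\[
\Phi(u,y)=\langle\xi,T\xi\rangle-\|(I-\Pi_L)(y+T\xi)\|^2 .
\]

\textbf{The sign.} If $u\neq0$, then $\xi$ is a nonzero vector of $G_>$. Since $G\subset H_L^\perp$ and $y\perp G$,
\[
\|(I-\Pi_L)(y+T\xi)\|^2\geq\|T_G\xi\|^2>\langle\xi,T_G\xi\rangle=\langle\xi,T\xi\rangle,
\]
and so $\Phi(u,y)<0$. If $u=0$, then $y$ is a nonzero vector of $H_1\cap C^\perp$. It does not belong to $H_L$, and again $\Phi(u,y)<0$. By compactness, $\Phi$ has a negative maximum on the sphere. Hence \eqref{eq:exp} is negative on the whole sphere for sufficiently small $\eta$.
\epf

\pfof{Theorem \ref{thm:main}}
By the Courant--Fischer formulas, Lemma \ref{lem:lower} gives $s_k(J)\geq\lambda_-$ for all $J\in\cJ$ and $k\leq\kappa$, while Lemma \ref{lem:converse} gives a matrix $J\in\cJ$ with $s_{\kappa+1}(J)<\lambda_-$. This proves \eqref{eq:iff}. The upper bound follows from $\|O_l+E_l\|\leq1+\eps_l$. Finally, the choices $E_l=\pm\eps_lO_l$ give $J=\lambda_\pm O_n\cdots O_1$. The product of the filters is a contraction that fixes $C$ pointwise, and $\dim C\geq\kappa$, so its first $\kappa$ singular values equal $1$.
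\epf

\section{A lower bound for the remaining singular values}\label{app:angle}

\pfof{Theorem \ref{thm:angle}}
By \eqref{eq:chain}, $O_n\cdots O_1=\Pi_L|_{H_1}$. Hence there is a $k$-dimensional subspace of $H_1$ whose nonzero vectors make an angle at most $\beta_k$ with $H_L$. Let $v_1$ be one of these vectors. In this proof put $v_{l+1}=(\Pi_{l+1}+E_l)v_l$, without normalisation, and
\[
u_l=v_l+\sum_{b<l}(v_b-\Pi_{b+1}v_b).
\]
The terms of the sum belong to the spaces $Z_b$, so $\Pi_lu_l=v_l$ by \eqref{eq:split}. Moreover $u_{l+1}-u_l=E_lv_l$, which has norm at most $\eps_l\|u_l\|$. Thus $\|u_{l+1}\|\geq(1-\eps_l)\|u_l\|$, and the angle between $u_l$ and $u_{l+1}$ is at most $\arcsin\eps_l$. By the triangle inequality for angles, $u_L$ makes an angle at most $\beta_k+\Theta$ with $H_L$. It follows that
\[
\|Jv_1\|=(1-\alpha)^n\|\Pi_Lu_L\|\geq\lambda_-\cos(\beta_k+\Theta)\|v_1\|,
\]
and the Courant--Fischer formula concludes the proof.
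\epf

\section{The IOJ with independent random filters}\label{app:random}

\pfof{Theorem \ref{thm:random}}
Here the original coordinates $\bR^{N_l}$ are used. By \eqref{eq:kappa} and Lemma \ref{lem:frame}, $q_+\leq\kappa\leq\dim C$ for all filters.

Let $C_l\subset\bR^{N_l}$ be the image under $O_{l-1}\cdots O_1$ of the vectors whose norm this product preserves. Then $C_1=\bR^{N_1}$ and $C_{l+1}=O_l(C_l\cap\Ima O_l^T)$, and $\dim C_L=\dim C$ by \eqref{eq:chain}. The space $\Ima O_l^T$ is uniformly distributed among the subspaces of codimension $\delta_l^-$, and it is independent of $C_l$. Almost surely the two spaces are in general position, so that $\dim C_{l+1}=(\dim C_l-\delta_l^-)_+$. Therefore $\dim C=q_+$, and $\kappa=q_+$.

For \eqref{eq:decay}, put $\gamma_l=(1-\delta_l^-/N_l)^{1/2}$. Every fixed vector $v$ satisfies $\bE\|O_lv\|^2=\gamma_l^2\|v\|^2$. Bounding the spectral norm by the Frobenius norm, and using independence and Jensen's inequality,
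\[
\bE\|O_b\cdots O_a\|\leq\sqrt{N_a}\,\gamma_a\cdots\gamma_b .
\]
Expand the product in \eqref{eq:set} according to the set $\Lambda$ of steps at which $E_l$ is selected. In each term, the filters form independent blocks of consecutive factors, and each block starts at step $1$ or at a step $l+1$ with $l\in\Lambda$. Bounding $\|E_l\|$ by $\eps_l$ before taking expectations,
\begin{align*}
\bE\sup_{J\in\cJ}\|J\|&\leq\sqrt{N_1}\sum_\Lambda\prod_{l\in\Lambda}\eps_l\sqrt{N_{l+1}}\prod_{l\notin\Lambda}\gamma_l\\
&=\sqrt{N_1}\prod_l\bigl(\gamma_l+\eps_l\sqrt{N_{l+1}}\bigr).
\end{align*}
Now $N_{l+1}=\gamma_l^2\max(N_l,N_{l+1})\leq\gamma_l^2N$. Hence the $l$-th factor is at most
\[
\gamma_l(1+\eps_l\sqrt N)\leq\exp\bigl(\eps_l\sqrt N-\delta_l^-/(2N)\bigr),
\]
and \eqref{eq:decay} follows.
\epf

\section{Optimality of matched filters}\label{app:design}

The deficiency form of Hall's theorem \cite{ore} is the following statement. In a finite bipartite graph, the number of vertices of one side left uncovered by a largest matching equals the maximum of $|\mathcal R|-|\Gamma(\mathcal R)|$ over the subsets $\mathcal R$ of that side, where $\Gamma(\mathcal R)$ is the set of neighbours of $\mathcal R$. The next lemma turns such a set into subspaces of $H$, whatever the filters are.

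\begin{lem}\label{lem:hall}
Let $t\geq1$, and let the filters be arbitrary. There is a finite, possibly empty, family of steps $a_j\leq c_j\leq e_j$, with $e_j+2\leq a_{j+1}$, and of subspaces $Y_j\subset\bigoplus_{b=c_j}^{e_j}Z_b$, such that:
\begin{itemize}
\item[(a)] $\sum_j\dim Y_j\geq R-\nu(t)$;
\item[(b)] $Y_j\subset H_l$ for $a_j\leq l\leq c_j$;
\item[(c)] either $a_j=1$, or $\sum_{l=a_j-1}^{c_j}\eps_l>t$.
\end{itemize}
\end{lem}
\pf
For a step $b$, let $f(b)$ be the least $a\in\{1,\ldots,b\}$ with $\eps_a+\cdots+\eps_b\leq t$. It exists because $\eps_b<1$, and $f$ is nondecreasing. No step both adds and removes neurons. Hence, in a $t$-matching, a removal at step $b$ may be paired exactly with the additions at the steps in $[f(b),b]$.

Choose a set $\mathcal R$ of removals with $|\mathcal R|-|\Gamma(\mathcal R)|=R-\nu(t)$. Split the union of their intervals $[f(b),b]$ into maximal runs $[a_j,e_j]$ of consecutive integers, listed in increasing order. Let $c_j$ be the first step of the $j$-th run that carries a removal of $\mathcal R$. Since $f$ is nondecreasing, $f(c_j)=a_j$, which gives (c). Define
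\[
Y_j=\Bigl(\bigoplus_{b=c_j}^{e_j}Z_b\Bigr)\cap\Bigl(\bigoplus_{a=a_j}^{e_j}B_a\Bigr)^{\perp}.
\]
Then
\[
\sum_j\dim Y_j\geq\sum_j\Bigl(\sum_{b=c_j}^{e_j}\delta_b^--\sum_{a=a_j}^{e_j}\delta_a^+\Bigr)\geq|\mathcal R|-|\Gamma(\mathcal R)|,
\]
which is (a).

Let $a_j\leq l\leq c_j$. The space $Y_j$ is orthogonal to $Z_b$ for $b<l$, and by definition to $B_a$ for $l\leq a\leq e_j$. It is also orthogonal to $B_a$ for $a>e_j$, by \eqref{eq:split} at layer $e_j+1$. Now (b) follows from \eqref{eq:split} at layer $l$.
\epf

\begin{lem}\label{lem:steer}
Let $a<c$, let $Y$ be a subspace contained in $H_l$ for all $a\leq l\leq c$, and suppose that $\sum_{l=a}^{c-1}\arcsin\eps_l\geq\pi/2$. For every subspace $S\subset H_a$ with $\dim S\leq\dim Y$, there are $E_a,\ldots,E_{c-1}$, with $\|E_l\|\leq\eps_l$, such that $\prod_{l=c-1}^{a}(O_l+E_l)$ maps $S$ into $Y$.
\end{lem}
\pf
Assume $S\neq\{0\}$, and put $\theta_l=\arcsin\eps_l$. Let $S_l\subset H_l$ be the image of $S$ at layer $l$, and let $\psi_l\in[0,\pi/2]$ be the largest angle between a nonzero vector of $S_l$ and $Y$. It suffices to choose $E_l$ so that $\psi_{l+1}\leq(\psi_l-\theta_l)_+$.

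The singular value decomposition of the projection of $S_l$ into $Y$ provides an orthonormal basis of $S_l$ of the form
\[
\cos\omega_i\,y_i+\sin\omega_i\,h_i,\qquad0\leq\omega_i\leq\psi_l .
\]
Here the $y_i\in Y$ are orthonormal, and so are the vectors $h_i\in H_l\cap Y^\perp$, which are defined for $\omega_i>0$. The planes spanned by the pairs $y_i,h_i$ are mutually orthogonal. Let $\Omega$ be the orthogonal map of $H_l$ that rotates each of these planes by $\min(\omega_i,\theta_l)$, moving the basis vector towards $y_i$, and fixes their orthogonal complement. The largest angle between $\Omega S_l$ and $Y$ is $(\psi_l-\theta_l)_+<\pi/2$.

The map $\Omega$ is normal, with eigenvalues $\me^{\mathrm i\omega}$ where $|\omega|\leq\theta_l$. For these values of $\omega$,
\[
|\cos\theta_l\,\me^{\mathrm i\omega}-1|^2=1+\cos^2\theta_l-2\cos\theta_l\cos\omega\leq\sin^2\theta_l .
\]
Thus $E_l=\Pi_{l+1}(\cos\theta_l\,\Omega-I)$ has norm at most $\eps_l$, and $O_l+E_l=\cos\theta_l\,\Pi_{l+1}\Omega$. Since $Y\subset H_{l+1}$, the projection $\Pi_{l+1}$ preserves the component of a vector in $Y$ and does not increase the norm of its component in $Y^\perp$. It is therefore injective on $\Omega S_l$, and it does not increase angles with $Y$.
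\epf

\pfof{Theorem \ref{thm:design}}
\textbf{Part (i).} If $\kappa^*(1)\geq1$, the matched filters of a largest $1$-matching have $g=\nu(1)$, and so $\kappa=\kappa^*(1)$. It remains to prove that $g\leq\nu(1)$ for arbitrary filters.

Apply Lemma \ref{lem:hall} with $t=1$. The $Y_j$ are mutually orthogonal, and $Y=\bigoplus_jY_j$ lies in $H_L^\perp$. Let $y=\sum_jy_j$ be a nonzero vector of $Y\cap G$, with $y_j\in Y_j$. If $a_j=1$, then $y_j\in H_1$ by (b), and so $\|y_j\|^2=\langle y,y_j\rangle=0$. If $a_j\geq2$ and $a_j-1\leq l\leq c_j$, then $Y_j\subset H_l+H_{l+1}$ by (b), and so $\|Q_ly\|\geq\|y_j\|$. The intervals $[a_j-1,c_j]$ are disjoint, hence (c) gives
\[
\langle y,Ty\rangle\geq\sum_{j:\,a_j\geq2}\|y_j\|^2\sum_{l=a_j-1}^{c_j}\eps_l>\|y\|^2 .
\]
Therefore $Y\cap G_\leq=\{0\}$. Both spaces lie in $H_L^\perp$, so $g\leq R-\dim Y\leq\nu(1)$ by (a).

\textbf{Part (ii).} Apply Lemma \ref{lem:hall} with $t=\pi/2+2\eps_{\max}$. The $E_l$ are chosen in increasing order of $l$, with $E_l=0$ unless otherwise specified. Let $I_l\subset H_l$ be the image of the product of the first $l-1$ factors, so that $I_1=H_1$ and $\dim I_l$ is nonincreasing. It will be arranged that
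\begin{equation}\label{eq:drop}
\dim I_{e_j+1}\leq(\dim I_{a_j}-\dim Y_j)_+
\end{equation}
for every $j$. By \eqref{eq:split} and \eqref{eq:chain}, the unperturbed steps $c_j,\ldots,e_j$ annihilate $Y_j$.

If $a_j=1$, then $Y_j\subset I_1$, and the unperturbed steps before $c_j$ fix $Y_j$ pointwise. Hence \eqref{eq:drop} holds.

If $a_j\geq2$, then (c) gives $\sum_{l=a_j}^{c_j-1}\eps_l>\pi/2$. Choose $S\subset I_{a_j}$ of dimension $\min(\dim I_{a_j},\dim Y_j)$. By (b) and Lemma \ref{lem:steer}, the steps $a_j,\ldots,c_j-1$ can be made to map $S$ into $Y_j$. Then $S$ is annihilated by layer $e_j+1$, and \eqref{eq:drop} holds again.

Combining the inequalities \eqref{eq:drop} with (a),
\[
\rank J\leq\Bigl(N_1-\sum_j\dim Y_j\Bigr)_+\leq\kappa^*(t).
\]
\epf

\pfof{Corollary \ref{cor:limit}}
In the standard scaling, all the $\eps_l$ equal $\eps=\rho r\sigma/(n-\rho)$, and \eqref{eq:eps} holds for large $n$.

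Suppose that $m_k/n\to0$, and take the matched filters of a matching that realises $m_k$. They do not depend on $\rho$ or $\sigma$. They have at least $k-q$ lifetimes, each at most $(m_k+1)\eps$, which tends to zero. Thus $\kappa\geq k$ for large $n$, and Theorem \ref{thm:main} gives $\inf_{J\in\cJ}s_k(J)=\lambda_-\to\me^{-\rho(1+r\sigma)}$.

Conversely, suppose that $m_k\geq cn$ for some $c>0$ and infinitely many $n$. Choose $\rho$ and $\sigma$ with $\rho r\sigma>\pi/(2c)$. For all sufficiently large such $n$, every pair of a $(\pi/2+2\eps)$-matching satisfies
\[
b-a\leq\frac{\pi}{2\eps}+1<cn\leq m_k .
\]
By the minimality of $m_k$, it follows that $\kappa^*(\pi/2+2\eps)<k$. Theorem \ref{thm:design}(ii) then gives $\inf_{J\in\cJ}s_k(J)=0$ at these depths, for every choice of filters.
\epf

\end{document}
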